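# On the Loss Landscape of Wide Networks Under Mean-Normalized Operator Norms: Universality and a Sharp Connectivity Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimizers with decoupled weight decay confine a network to a norm ball. Xu, Li and Lu showed that the loss is smooth, uniformly in the width, on the $(p,\mathrm{mean})\to(q,\mathrm{mean})$ operator-norm balls of rescaled AdamW and of row and column normalization. We ask whether width also removes the bad valleys on these balls, and show that it does not. Let $p<q$ and $q\ge2$, and take two or more hidden layers with an activation such as GELU, SiLU or tanh. Then every continuous function on a cube is, up to rescaling and an arbitrarily small error, a retract of the squared-loss landscape of one finite data set, at all widths simultaneously. The cause is hypercontractivity, which lets the data force all neurons of a layer to agree. We then determine how much extra norm removes the valleys. If the bound on the hidden matrices is relaxed by the factor $2^{1/p-1/q}$, all barriers between points of the original ball vanish as the width grows. For every smaller factor, a smooth activation and two data points give a barrier that persists at all widths. The threshold is $2$ for AdamW, $2^{1/p}$ for row normalization and $2^{1-1/q}$ for column normalization.

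## 1 Introduction

Wide networks are commonly believed to be easy to train. For unconstrained weights there are theorems to that effect: under suitable conditions, bad valleys disappear once a layer has more neurons than there are samples [3, 5]. Modern optimizers, however, do not search an unconstrained space. With decoupled weight decay they minimize the loss over a norm ball determined by the update rule [17, 18, 19].

Xu, Li and Lu [1] identified balls that scale well with the width $w$. Their set $\Omega_C$ bounds each hidden matrix in a mean-normalized $p\to q$ operator norm, with $p\le q$. On it the loss has a width-independent Lipschitz constant, and for $q\ge2p$ a width-independent smoothness constant. This covers rescaled AdamW and their row- and column-normalized optimizer, MOGA. These bounds show that one step size is safe at every width, but not where the descent ends. This leads to our question:

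> **Does width remove the bad valleys of the loss on a mean-normalized operator-norm ball, and if not, what does?**

Width removes nothing in the worst case. Given any continuous function $F$ on a cube, Theorem 1 builds a finite data set whose loss on $\Omega_C$ reproduces the valleys, barrier heights and higher-dimensional holes of $F$. One data set works for all widths.

The mechanism is specific to this geometry. A matrix that fixes the constant vector and has mean-normalized $p\to q$ norm one, with $p<q$, is *hypercontractive*. Such a matrix strictly shrinks the variance across neurons. One training example can force every hidden matrix to be close to a multiple of such a matrix. Further examples can measure the lost variance and penalize it. A network of any width must then imitate a network of width one.

What removes the valleys is a larger norm. Running two networks side by side, each on half of the neurons, multiplies the norm of a hidden matrix by

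$$\lambda_\star:=2^{1/p-1/q}.$$

An uneven split costs more, and the cost is unbounded as one share tends to zero. Theorem 2 shows that a whole path between any two networks can nevertheless stay within the factor $\lambda_\star$, if different layers hand over their neurons at different speeds. Theorem 3 shows that no smaller factor suffices. In Section 3 we deduce that MOGA with weight decay can be trapped at every width.

**Notation.** For $v\in\mathbb R^w$ we write $\mathbb Ev$ for the average of its entries. We set $\langle u,v\rangle=\mathbb E[uv]$ and $\|v\|_r=(\mathbb E|v|^r)^{1/r}$, which is the $(r,\mathrm{mean})$ norm of [1]. It increases with $r$, and $\|\cdot\|_{p\to q}$ is the induced operator norm. Probabilities refer to a uniformly random neuron. Scalars are identified with constant vectors, so $\mathbb E$ also denotes the averaging matrix. We write $1_S$ for the projection onto a set $S$ of coordinates, $p^*$ for the dual exponent, and $|x|_1$ for the ordinary $\ell_1$ norm of an input. Unless stated otherwise, constants in $\lesssim$ and $O(\cdot)$ depend only on $p,q,C$, the depth and the activation.

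## 2 Loss Landscapes under Mean-Normalized Geometry

**Definition 1 (Network and Norm Ball).** A $K$-layer network $\Theta=(W_{1:K},b_{1:K})$ of width $w$ computes

$$y_0=x\in\mathbb R^d,\qquad z_i=W_iy_{i-1}+b_i,\qquad y_i=\sigma(z_i),$$

where $z_1,\dots,z_{K-1}\in\mathbb R^w$. Its output is $\Phi_\Theta(x)=z_K\in\mathbb R$. Write $W_Ky=\langle a,y\rangle$. For $\lambda\ge1$, the convex set $\Omega_{C,\lambda}$ is defined by

$$\max_c\|W_1e_c\|_q\le C,\quad \max_{1<i<K}\|W_i\|_{p\to q}\le\lambda C,\quad \|a\|_{p^*}\le C,\quad \max_i\|b_i\|_\infty\le C.$$

Thus $\Omega_C:=\Omega_{C,1}$ is the ball of radius $C$ in the block norm of [1].

We study the loss $f(\Theta)=\frac1n\sum_{j=1}^n\ell_j(\Phi_\Theta(x_j))$. Unlike [1], we do not apply $\sigma$ to the output, since that alone could create barriers.

**Assumption 1.** We have $1\le p\le q\le\infty$, $p<\infty$ and $C\ge1$. The activation is Lipschitz with $\sigma(0)=0$, each $\ell_j:\mathbb R\to\mathbb R$ is convex, and $|x_j|_1\le C$.

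This assumption is in force throughout.

**Definition 2 (Barrier).** For $A,B\in\Omega_C$, let

$$\mathcal B_\lambda(A,B)=\inf_\Gamma\max_{\Theta\in\Gamma}f(\Theta)-\max\{f(A),f(B)\},$$

where $\Gamma$ ranges over continuous paths from $A$ to $B$ in $\Omega_{C,\lambda}$.

### 2.1 Every Landscape Occurs at Every Width

**Assumption 2.** The activation is real analytic, $\sigma''$ is bounded, $\sigma\ge-1$, $\sigma'>0$ on $[0,\infty)$, and $\sigma$ is concave on $[C,\infty)$. Either $\sigma$ is odd, or $|\sigma(-t)|<\sigma(t)$ for all $t>0$.

This holds for tanh with any $C$, for GELU with $C\ge\sqrt2$, and for SiLU with $C\ge3$. The second derivatives of the last two have the signs of $2-t^2$ and $2-t\tanh(t/2)$.

**Theorem 1 (Universality).** *Let $p<q$, $q\ge2$ and $K\ge3$, and let Assumption 2 hold. Let $F:[-1,1]^k\to\mathbb R$ be continuous and let $\varepsilon>0$. There are a finite data set $(x_j,Y_j)\in\mathbb R^{k+1}\times\mathbb R$ and numbers $\alpha>0$, $\beta\in\mathbb R$ such that the rescaled squared loss*

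$$\tilde f(\Theta)=\frac\alpha n\sum_j(\Phi_\Theta(x_j)-Y_j)^2+\beta$$

*has the following property at every width $w\ge1$. There are continuous maps $\iota:[-1,1]^k\to\Omega_C$ and $\pi:\Omega_C\to[-1,1]^k$ with $\pi\circ\iota=\mathrm{id}$ and*

$$\tilde f(\iota(m))\le F(m)+\varepsilon,\qquad \tilde f(\Theta)\ge F(\pi(\Theta))-\varepsilon\qquad\text{for all }m,\Theta. \tag{1}$$

*Moreover, $\pi(\Theta)$ is a fixed Lipschitz function of $k$ values of $\Phi_\Theta$.*

**Remark 1 (What the network inherits).** For each level $\tau$, the composition

$$\{F\le\tau\}\xrightarrow{\ \iota\ }\{\tilde f\le\tau+\varepsilon\}\xrightarrow{\ \pi\ }\{F\le\tau+2\varepsilon\}$$

is the inclusion. Hence the minima of $\tilde f$ and $F$ agree up to $\varepsilon$. So do the heights of the lowest passes from $\iota(m)$ to $\iota(m')$ and from $m$ to $m'$. Taking $F$ to be a distance function shows that every finite polyhedron is a retract of a sublevel set at all widths. Permuting or duplicating neurons does not help, because $\pi$ sees only outputs.

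The idea of the proof is as follows. Suppose $W_2=CT$ with $T$ hypercontractive, and let $u$ be a column of $W_1$. Second differences of the output along the corresponding input coordinate contain both $\mathbb Eu^2$ and $\mathbb E(Tu)^2$. A suitable combination isolates their difference. This difference is linear in the output, is nonnegative, and vanishes exactly when $u$ is constant.

**Proof of Theorem 1.** Write inputs as $x=(x_0,x')\in\mathbb R\times\mathbb R^k$, and let $\|\cdot\|_X$ be the supremum norm on $X=\{|x|_1\le1\}$. A *probe* is an affine function of finitely many values $\Phi(x)$ with $x\in X$. Put

$$\psi=C+C\sigma,\qquad \zeta_1(s)=s,\qquad \zeta_{i+1}=\psi\circ\zeta_i,\qquad G=\zeta_K.$$

Then $\psi\ge0$, and $\zeta_i'>0$ on $[0,\infty)$.

Fix exponents with $p<\bar p<\bar q\le q$ and $2\le\bar q<\infty$. Call a network *$\xi$-anchored* if:

- $W_1e_0$, $a$ and all biases equal the constant $C$;
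- $u_c:=W_1e_c$ satisfies $\|u_c\|_{\bar q}\le C$ for $1\le c\le k$;
- for $1<i<K$, $W_i=CT_i$ with $T_i1=1$, $\mathbb ET_i=\mathbb E$ and $\|T_i\|_{\bar p\to\bar q}\le1+\xi$.

Let $\iota(m)\in\Omega_C$ be the anchored network with $u_c=Cm_c$ and $T_i=\mathbb E$. Its output is

$$\Phi_m(x)=G\big(C(1+x_0+m\cdot x')\big).$$

**Step 1: One example anchors the network.** *On $\Omega_C$ we have $\Phi_\Theta(e_0)\le G(2C)$. For each $\xi>0$ there is $\xi_0>0$ such that, at any width, $\Phi_\Theta(e_0)\ge G(2C)-\xi_0$ implies $\|\Phi_\Theta-\Phi_{\tilde\Theta}\|_X\le\xi$ for some $\xi$-anchored $\tilde\Theta$.*

Evaluate all states at $x=e_0$. Put $v_i=W_iy_{i-1}$, $R_1=C$ and $R_{i+1}=C\sigma(C+R_i)$, so that $G(2C)=C+R_K$. Let $\mu_i+\nu_iv$ be the tangent at $R_i$ to the concave function $\sigma(C+v)$, $v\ge0$. Both coefficients are positive, and entrywise

$$|y_i|\le\sigma(C+|v_i|)\le\mu_i+\nu_i|v_i|. \tag{2}$$

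Starting from $\|v_1\|_q\le R_1$, induction gives

$$\|v_{i+1}\|_q\le C\|y_i\|_p\le C(\mu_i+\nu_i\|v_i\|_p)\le C(\mu_i+\nu_i\|v_i\|_q)\le R_{i+1}. \tag{3}$$

This proves the first assertion.

For the second, take any sequence of networks in $\Omega_C$, of arbitrary widths, with $\Phi_\Theta(e_0)\to G(2C)$. It suffices to find $o(1)$-anchored networks with outputs at distance $o(1)$. If $\sigma$ is odd, flip the signs of hidden neurons so that $z_i\ge0$ at $e_0$. This changes neither norms nor outputs.

We have $b_K\to C$ and $v_K\to R_K$. By downward induction, every inequality in (3) becomes tight. Lemma 3, applied to $(|v_i|/R_i)^p$ with exponent $\bar q/p$, gives $|v_i|\to R_i$ in probability. Since the two ends of (2) have the same limiting $p$-norm, also $|y_i|\to\sigma(C+R_i)$ in probability.

The only pairs with $|v|=R_i$, $|b|\le C$ and $|\sigma(v+b)|=\sigma(C+R_i)$ are among $\pm(R_i,C)$. The negative pair is excluded by Assumption 2 or by our sign convention. By compactness, $(v_i,b_i)\to(R_i,C)$ in probability. By Lemma 1 this convergence holds in $\|\cdot\|_{\bar p}$, and so does $y_i\to R_{i+1}/C$.

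With $T_i=W_i/C$, it follows that $\mathbb ET_i1\to1$ and $\mathbb Ea\to C$. Lemma 3 now gives

$$\|T_i1-1\|_{\bar q}\to0,\qquad \|T_i^\top1-1\|_{\bar p^*}\to0,\qquad \|a-C\|_{\bar p^*}\to0.$$

Let $\tilde T_i=\mathbb E+(I-\mathbb E)T_i(I-\mathbb E)$. Then

$$T_i-\tilde T_i=(T_i\mathbb E-\mathbb E)+\mathbb ET_i(I-\mathbb E)$$

tends to zero in $\|\cdot\|_{\bar p\to\bar q}$. Replace $T_i$ by $\tilde T_i$, and replace $W_1e_0$, $a$ and the biases by $C$. The new network is $o(1)$-anchored. By induction on the layer, the states change by $o(1)$ in $\|\cdot\|_{\bar p}$, uniformly on $X$.

**Step 2: A probe detects disagreement among neurons.** *For $1\le c\le k$ and $\eta>0$, there are a probe $\Lambda_c$ and $\xi\in(0,1]$ such that, for all $m$ and all $\xi$-anchored $\Theta$,*

$$|\Lambda_c(\Phi_m)|\le\eta,\qquad \Lambda_c(\Phi_\Theta)\ge\|u_c-\mathbb Eu_c\|_1^2-\eta. \tag{4}$$

All estimates below are uniform over $1$-anchored networks. Put $U_1=u=u_c$, $U_i=T_iU_{i-1}$ and $T_K=\mathbb E$. Fix $s\in(C/2,3C/2)$. For $|t|\le\frac12$, let $\Phi(s,t)$ be the output at the input $(s/C-1)e_0+te_c$. There $z_1=s+tu$ and $z_{i+1}=T_{i+1}\psi(z_i)$.

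Write $\zeta_i=\zeta_i(s)$ and $\Delta_i=z_i-\zeta_i$, and let $\varrho_i(v)=\psi(\zeta_i+v)-\psi(\zeta_i)-\psi'(\zeta_i)v$. Then

$$\Delta_1=tu,\qquad \Delta_{i+1}=T_{i+1}\big[\psi'(\zeta_i)\Delta_i+\varrho_i(\Delta_i)\big]. \tag{5}$$

Let $\gamma=\min\{2,\bar q/\bar p\}>1$. Since $|\varrho_i(v)|\lesssim\min\{|v|,v^2\}\le|v|^\gamma$, we have $\|\varrho_i(\Delta_i)\|_{\bar p}\lesssim\|\Delta_i\|_{\bar q}^\gamma$. Induction in (5) gives

$$\|\Delta_i-t\zeta_i'U_i\|_{\bar q}\lesssim|t|^\gamma.$$

As $|\varrho_i'(v)|\lesssim|v|$ and $\bar q\ge2$, Cauchy–Schwarz yields $\mathbb E\varrho_i(\Delta_i)=\mathbb E\varrho_i(t\zeta_i'U_i)+O(|t|^{1+\gamma})$. Taking means in (5) and using $\mathbb ET_i=\mathbb E$, we obtain

$$\Phi(s,t)=G(s)+tG'(s)\,\mathbb Eu+\sum_{i<K}\frac{G'(s)}{\zeta_{i+1}'}\,\mathbb E\varrho_i(t\zeta_i'U_i)+O(|t|^{1+\gamma}).$$

Consequently

$$\frac{\Phi(s,t)+\Phi(s,-t)-2G(s)}{t^2G'(s)}=\sum_{i<K}\mathbb E\big[U_i^2\varphi_i(tU_i)\big]+O(|t|^{\gamma-1}), \tag{6}$$

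where $\varphi_i(v)=\big(\varrho_i(\zeta_i'v)+\varrho_i(-\zeta_i'v)\big)/(\zeta_{i+1}'v^2)$. The limit of $\varphi_i$ at zero is

$$\kappa_i(s):=\frac{d}{ds}\log\sigma'(\zeta_i(s)).$$

Taylor's theorem and $|\varrho_i(v)|\lesssim|v|$ give

$$\big|\varphi_i(v)-\kappa_i(s)\mathbf 1\{|v|\le1\}\big|\lesssim\min\{|v|,1/|v|\}. \tag{7}$$

A few neurons of size $1/t$ can distort (6) at a single scale, so we average (6) over $t=2^{-l}$, $J<l\le2J$. The right side of (7) sums to at most $4$ along any dyadic sequence, and $\mathbb EU_i^2\lesssim1$. The average is therefore

$$\sum_{i<K}\kappa_i(s)\,\mathbb E[U_i^2\omega_J(U_i)]+O(1/J),\qquad \omega_J(v)=\frac1J\sum_{J<l\le2J}\mathbf 1\{|v|\le2^l\}.$$

By Lemma 5, the functions $\kappa_1,\dots,\kappa_{K-1}$ are linearly independent on $(C/2,3C/2)$. Since $K\ge3$, some fixed linear combination of the vectors $(\kappa_i(s))_i$, over finitely many $s$, equals $(1,-1,0,\dots,0)$. The same combination of the averages is a probe $\Lambda$ with

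$$\Lambda(\Phi_\Theta)=\mathbb E[u^2\omega_J(u)]-\mathbb E[(T_2u)^2\omega_J(T_2u)]+O(1/J).$$

In particular $\Lambda(\Phi_m)=O(1/J)$.

For a general network, put $\bar u=u\mathbf 1\{|u|\le2^J\}$ and $h=\bar u-\mathbb E\bar u$. By Lemma 1, $\|u-\bar u\|_{\bar p}\to0$ as $J\to\infty$, so $\|T_2u-T_2\bar u\|_2\to0$. Hence

$$\Lambda(\Phi_\Theta)\ge\|\bar u\|_2^2-\|T_2\bar u\|_2^2-o(1)=\|h\|_2^2-\|T_2h\|_2^2-o(1).$$

Also $\|h\|_2^2\ge\|u-\mathbb Eu\|_1^2-o(1)$ and $\|h\|_\infty\le2^{J+1}$. Choose $J$ large, and then choose $\xi$ by Lemma 4. The probe $\Lambda_c=\frac{\bar q-1}{\bar q-\bar p}\Lambda$ satisfies (4).

**Step 3: A penalty forces width one.** Let $D(\Phi)=\min_m\|\Phi-\Phi_m\|_X$. *For all $\delta,H>0$ there is a probe $P$ such that, for all $m$, all widths and all $\Theta\in\Omega_C$,*

$$|P(\Phi_m)|\le\delta,\qquad P(\Phi_\Theta)\ge-\delta,\qquad P(\Phi_\Theta)\ge H\ \text{ if }D(\Phi_\Theta)\ge\delta. \tag{8}$$

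In a $1$-anchored network, replacing each $u_c$ by its mean turns the output into some $\Phi_m$. Thus $D\lesssim\max_c\|u_c-\mathbb Eu_c\|_{\bar p}$. By interpolation between $\|\cdot\|_1$ and $\|\cdot\|_{\bar q}$, there is $\delta_0>0$ such that $D\ge\delta/2$ implies $\sum_c\|u_c-\mathbb Eu_c\|_1^2\ge\delta_0$.

Put $P_1=\frac{H+\delta}{\delta_0}\sum_c\Lambda_c$, taking $\eta=\frac{\delta\delta_0}{2k(H+\delta)}$ in Step 2. Then $|P_1(\Phi_m)|\le\delta/2$. On $\xi$-anchored networks we have $P_1\ge-\delta/2$, and $P_1\ge H+\delta/2$ whenever $D\ge\delta/2$.

Decrease $\xi$ so that $\xi\le\delta/2$ and a uniform perturbation of size $\xi$ changes $P_1$ by at most $\delta/2$. Take $\xi_0$ from Step 1, and let $P_0(\Phi)=G(2C)-\Phi(e_0)$. Where $P_0\le\xi_0$, the probe $P_1$ has the last two properties in (8). By Lemma 1, $|P_1|\le H_1$ on $\Omega_C$ for some $H_1$ independent of the width. Since $P_0\ge0$ on $\Omega_C$ and $P_0(\Phi_m)=0$, the probe $P=P_1+\frac{H+H_1}{\xi_0}P_0$ satisfies (8).

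**Step 4: Inserting $F$.** The function $G$ is analytic, Lipschitz, bounded below and nonconstant on $\mathbb R$. It is therefore not a polynomial on $(0,2C)$. As in [16], differentiating in $x'$ at $x'=0$ shows that the closed span of the functions $m\mapsto\Phi_m(x)$, $x\in X$, contains every monomial. Hence some probe $Q$ satisfies $|Q(\Phi_m)-F(m)|\le\varepsilon/4$ for all $m$.

Define $\pi(\Phi)_c$ as the number $m_c\in[-1,1]$ for which $G(C(1+m_c))$ is nearest to $\Phi(e_c)$. Since $G'>0$ on $[0,2C]$, this map is Lipschitz, and $\pi(\Phi_m)=m$. Set $\pi(\Theta)=\pi(\Phi_\Theta)$.

Choose $\delta\le\varepsilon/4$ so that $D(\Phi)<\delta$ implies $|Q(\Phi)-F(\pi(\Phi))|\le\varepsilon/2$. Let $H$ bound $|Q|+\sup|F|$ on $\Omega_C$ at all widths, and take $P$ from Step 3. Then $P+Q$ satisfies (1) with error $3\varepsilon/4$.

Finally, write $P+Q=g_0+\sum_{j=1}^ng_j\Phi(x_j)$ and choose the labels $Y_j=-Mg_j$. Then

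$$\frac1{2M}\sum_j(\Phi(x_j)-Y_j)^2=\sum_jg_j\Phi(x_j)+\frac M2\sum_jg_j^2+\frac1{2M}\sum_j\Phi(x_j)^2.$$

For large $M$, the last term is at most $\varepsilon/4$ on $\Omega_C$ at all widths. This gives $\alpha$ and $\beta$. $\square$

> **Message:** On the balls of rescaled AdamW, row normalization and column normalization with $q\ge2$, two hidden layers already allow arbitrary landscapes. No amount of width simplifies them.

### 2.2 Connectivity after Relaxing the Norm by $2^{1/p-1/q}$

The *$N$-fold duplicate* of a network repeats each hidden neuron $N$ times and divides its outgoing weights by $N$. It has the same output and the same mean-normalized norms.

Call a path from $A$ to $B$ *$\varepsilon$-straight* if for each $\Theta$ on it there is $t\in[0,1]$ with

$$|\Phi_\Theta(x_j)-(1-t)\Phi_A(x_j)-t\Phi_B(x_j)|\le\varepsilon\quad\text{for all }j.$$

By convexity, $f\le\max\{f(A),f(B)\}+L_\ell\varepsilon$ along such a path. Here $L_\ell$ is a Lipschitz constant of the $\ell_j$ on the bounded range of outputs.

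**Theorem 2 (Connectivity).** *Let $K\ge2$. There is $c_0=c_0(p,q,K,C,\sigma)$ such that the following holds for all $0<\varepsilon<1$ and $A,B\in\Omega_C$.*

1. *If $N\ge(2/\varepsilon)^{c_0}$ is even, the $N$-fold duplicates of $A$ and $B$ are joined by an $\varepsilon$-straight path in $\Omega_{C,\lambda_\star}$. The path depends continuously on $(A,B)$.*
2. *If $p<q$ and $w\ge(2/\varepsilon)^{c_0n}$, then $A$ and $B$ themselves are joined by an $\varepsilon$-straight path in $\Omega_{C,\lambda_\star}$. In particular, $\sup_{A,B}\mathcal B_{\lambda_\star}(A,B)\to0$ as $w\to\infty$.*
3. *If moreover $p=1$ or $q=\infty$, then $w\ge(2/\varepsilon)^{c_0}\log(n+d)$ suffices in part 2.*

**Remark 2.** Fix a minimizer $B$ in part 1. After duplication, the whole sublevel set $\{f\le\tau\}\cap\Omega_C$ contracts to a point inside $\{f\le\tau+L_\ell\varepsilon\}\cap\Omega_{C,\lambda_\star}$. So the same factor fills the holes of every dimension produced by Theorem 1. If $K=2$ or $p=q$, then $\Omega_{C,\lambda_\star}=\Omega_C$. The hypotheses $K\ge3$ and $p<q$ of Theorem 1 are therefore necessary.

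**Proof of Theorem 2.** Call two networks of the same width *$\eta$-close* if their states $z_i(x_j)$ differ by at most $\eta$ in $\|\cdot\|_p$, for all $i\le K$ and all $j$. By Lemma 2, we only need a finite chain of networks in $\Omega_{C,\lambda_\star}$ with close consecutive members and the required outputs.

Colour the neurons of each hidden layer with $N$ colours, where $N$ is even. Let $S$ be any union of $tN$ colour classes in layer $i$, and $S'$ any union of $t'N$ classes in layer $i-1$, with $t,t'>0$. For $\eta\le1$, call the colouring *$\eta$-balanced* for a network if the following always hold.

- **(B1)** $\|1_SW_i1_{S'}\|_{p\to q}\le(1+\eta)C\,t^{1/q}(t')^{1/p^*}$ for $1<i<K$. In the outer layers, $\|1_SW_1e_c\|_q\le(1+\eta)Ct^{1/q}$ and $\|1_{S'}a\|_{p^*}\le(1+\eta)C(t')^{1/p^*}$.
- **(B2)** $\|(t')^{-1}W_i1_{S'}y_{i-1}(x_j)-W_iy_{i-1}(x_j)\|_p\le\eta$ for $1<i\le K$.
- **(B3)** $\|1_Sz_i(x_j)\|_p^p\le t\,(\|z_i(x_j)\|_p^p+1)$ for $i<K$.

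In Steps 1 and 2 we assume that one colouring is $\eta$-balanced for both $A$ and $B$.

**Step 1: Hybrid networks.** Let $\frac12\ge t_1\ge\dots\ge t_{K-1}\ge0$ be multiples of $1/N$. Let $S_i$ consist of the first $t_iN$ colours of layer $i$. In the hybrid network, the neurons in $S_i$ follow $B$ and the others follow $A$.

Precisely, the rows of $W_1$, the hidden biases and the entries of $a$ are taken from $B$ on the sets $S_i$ and from $A$ elsewhere. We set $b_K=t_{K-1}b_K^B+(1-t_{K-1})b_K^A$ and, for $1<i<K$,

$$W_i=\frac{1_{S_i}W_i^B1_{S_{i-1}}}{t_{i-1}}+\frac{1_{S_i^c}W_i^A1_{S_{i-1}^c}}{1-t_{i-1}}.$$

The first term is omitted if $t_i=0$, here and in (9).

By (B1), the outer layers have norm at most $(1+\eta)C$. Since $p\le q$, the norm of a block-diagonal matrix is the largest norm of a block. Hence

$$\|W_i\|_{p\to q}\le(1+\eta)C\max\left\{\frac{t_i^{1/q}}{t_{i-1}^{1/p}},\ \frac{(1-t_i)^{1/q}}{(1-t_{i-1})^{1/p}}\right\}. \tag{9}$$

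As long as these norms are $O(1)$, condition (B2) and induction give

$$z_i=1_{S_i}z_i^B+1_{S_i^c}z_i^A+O(\eta),\qquad z_K=t_{K-1}z_K^B+(1-t_{K-1})z_K^A+O(\eta) \tag{10}$$

at every $x_j$, with errors measured in $\|\cdot\|_p$.

**Step 2: The schedule.** We move $(t_i)$ from $(0,\dots,0)$ to $(\frac12,\dots,\frac12)$ in steps of size $O(1/N)$. We keep the maximum in (9) at most $(1+2/N)\lambda_\star$.

If $q=\infty$, raise $t_1$ to $\frac12$, then $t_2$, and so on. Both ratios are at most $2^{1/p}$.

If $q<\infty$, let $\phi(t)=\frac12(2t)^{q/p}$. Raise $t_1$ in steps of $1/N$, and set $t_i=\lfloor N\phi(t_{i-1})\rfloor/N$. On $[0,\frac12]$ the map $\phi$ is Lipschitz, fixes both endpoints and satisfies $\phi(t)\le t$. The identity $\phi(t)^{1/q}=\lambda_\star t^{1/p}$ bounds the first ratio. Convexity gives $\phi(t)+\phi(1-t)\ge1$, so

$$1-t_i\le(1+2/N)\big(1-\phi(t_{i-1})\big)\le(1+2/N)\,\phi(1-t_{i-1}).$$

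The same identity now bounds the second ratio.

Divide all parameters of each hybrid by $(1+\eta)(1+2/N)$. This places it in $\Omega_{C,\lambda_\star}$ and changes its states by $O(\eta+1/N)$. Consecutive hybrids differ in $O(1)$ colours per layer, so by (10) and (B3) they are $O(\eta+N^{-1/p})$-close. The first hybrid is equally close to $A$.

Exchanging $A$ and $B$ and reversing the colours gives a chain from $B$ to the same final hybrid. Together the two chains give an $O(\eta+N^{-1/p})$-straight path. We may thus take both $1/\eta$ and $N$ to be $(2/\varepsilon)^{O(1)}$.

**Step 3: Balanced colourings.** For parts 2 and 3, Lemma 2 allows us first to replace $A$ and $B$ by $O(\eta)$-close networks in $\Omega_C$.

*Case 1: duplicates.* Call the $N$ copies of a neuron a *packet*, and give them distinct colours. Let $\mathcal E_i$ average over each packet of layer $i$. It is a symmetric contraction in every $\|\cdot\|_r$, and

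$$\|1_S\mathcal E_iv\|_r=t^{1/r}\|\mathcal E_iv\|_r,\qquad \mathcal E_i1_S\mathcal E_i=t\,\mathcal E_i.$$

By duality, $\|\mathcal E_{i-1}1_{S'}\|_{p\to p}\le(t')^{1/p^*}$. We have $W_i=\mathcal E_iW_i\mathcal E_{i-1}$, and averaging fixes the states, the columns of $W_1$ and $a$. So the colouring is $0$-balanced. The vertices of the path are linear in $(A,B)$, and the schedule does not depend on them. This proves part 1.

*Case 2: $p<q$.* By Lemma 1, there is $R=(2/\eta)^{O(1)}$ such that the entries of a state $z$ exceeding $R$ in absolute value have $p$-norm at most $\eta$. Set them to zero and round the others to $\eta\mathbb Z$. The result $\hat z$ satisfies $\|z-\hat z\|_p\le2\eta$.

Sort the neurons of each layer by their $2n$ rounded values in $A$ and $B$. This gives at most $M=(2R/\eta+3)^{2n}$ groups. Cut each group into packets of size $N$, which leaves fewer than $MN$ neurons over. Let $\mathcal E_i$ average over packets and set the leftover neurons to zero. For $w\ge(2/\varepsilon)^{c_0n}$,

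$$\|z-\mathcal E_iz\|_p\le4\eta+(R+1)(MN/w)^{1/p}\le5\eta.$$

In both networks, replace $W_1$, the hidden $W_i$, the hidden $b_i$ and $a$ by $\mathcal E_1W_1$, $\mathcal E_iW_i\mathcal E_{i-1}$, $\mathcal E_ib_i$ and $\mathcal E_{K-1}a$. No norm increases. Since $\sigma(0)=0$, the new hidden states are fixed by averaging and satisfy $\bar z_i=\mathcal E_i(W_i\bar y_{i-1}+b_i)$. By induction, the new networks are $O(\eta)$-close to the old ones. Case 1 now applies, with the leftover neurons coloured arbitrarily. This proves part 2.

*Case 3: $p<q$, and $p=1$ or $q=\infty$.* Here $\|W\|_{1\to q}$ is the largest $q$-norm of a column of $wW$, and $\|W\|_{p\to\infty}$ is the largest $p^*$-norm of a row of $wW$. Set to zero all entries of $W_1$ and of $wW_i$, $i\ge2$, that exceed $R\ge C$ in absolute value. No norm increases.

Take $R=(2/\eta)^{O(1)}$ and use Lemma 1. If $p=1$, the discarded part of each column has $1$-norm at most $\eta$, the states are bounded in $\|\cdot\|_1$, and $a$ is unchanged. If $q=\infty$, the discarded part of each row has $1$-norm at most $\eta$, the states are bounded in $\|\cdot\|_\infty$, and $W_1$ is unchanged. In both cases the new networks are $O(\eta)$-close to the old ones.

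For the two new networks, consider the following test vectors:

- $|v|^q$ for each column $v$ of $W_1$ or of a hidden $wW_i$, if $q<\infty$;
- $|v|^{p^*}$ for each row $v$ of $wW_i$, $i\ge2$, if $p>1$;
- the entrywise products $v\,y_{i-1}(x_j)$ for each row $v$ of $wW_i$, $i\ge2$;
- the vectors $|z_i(x_j)|^p$, $i<K$.

There are $O(wn+d)$ of them, with entries bounded by $V=R^{O(1)}$. Colour the neurons independently and uniformly. For a test vector $g$ and one colour class $S$, Hoeffding's inequality gives $|N\mathbb E[1_Sg]-\mathbb Eg|\le\eta$, except with probability $2\exp(-2w\eta^2/(NV)^2)$. For $w\ge(2/\varepsilon)^{c_0}\log(n+d)$, a union bound yields a colouring that satisfies all these inequalities. Summing them over colours gives (B1)–(B3). This proves part 3. $\square$

### 2.3 No Smaller Factor Suffices

**Theorem 3 (Sharpness).** *Let $p<q$ and $1\le\lambda<\lambda_\star$.*

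1. *Let $K\ge3$ and $\lambda/\lambda_\star<\theta<1$. Take the squared loss on the two samples $(1,C/2)$ and $(-1,-C/2)$. There is a smooth activation with bounded derivatives such that, at every width, $\Omega_C$ contains two networks $\Theta^\pm$ of zero loss with*
$$\mathcal B_\lambda(\Theta^+,\Theta^-)\ge\frac{C^2}4\left(1-\theta^{(q/p)^{K-2}}\right)^2.$$
*For $q=\infty$ the bound is $C^2/4$, the loss of the zero function.*
2. *Let $K=3$ and $\sup_t|\sigma(t)-\max\{t,0\}|<\infty$, as for ReLU, GELU and SiLU. Take $f(\Theta)=\frac12(\Phi_\Theta(-C)-\Phi_\Theta(C))$. At every width, $\Omega_C$ contains two networks with*
$$\mathcal B_\lambda(\Theta^+,\Theta^-)\ge\tfrac12C^4\big(1-\lambda/\lambda_\star-O(1/C)\big),$$
*where the implied constant depends only on $\sigma$.*

In both examples, a path must at some moment share the first layer equally between the two inputs. In part 1, a signal carried by half of the neurons then reaches fewer neurons at every layer.

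**Proof of Theorem 3.** *Part 1.* Put $\chi=\lambda/(\theta\lambda_\star)<1$. Let $\sigma$ be smooth and nondecreasing, equal to $0$ below $(1+\chi)C$ and to $1$ above $2C$. Define $\Theta^\pm$ by

$$W_1=\pm C,\qquad W_i=C\,\mathbb E\ \ (1<i<K),\qquad b_i=C\ \ (i<K),\qquad a=\pm C,\qquad b_K=\mp C/2.$$

In $\Theta^\pm$, all hidden neurons output $1$ on the input $\pm1$ and $0$ on the input $\mp1$. Both networks therefore fit the data.

In any network of $\Omega_{C,\lambda}$, a neuron is active only if its weighted input exceeds $\chi C$. Hence $y_1(1)$ and $y_1(-1)$ have disjoint supports. The quantity $\|y_1(1)\|_p-\|y_1(-1)\|_p$ equals $\pm1$ at $\Theta^\pm$, so it vanishes somewhere on every path between them.

At such a point put $r_i=2^{1/p}\max_\pm\|y_i(\pm1)\|_p$. Disjointness gives $r_1\le1$. For $q<\infty$, Markov's inequality gives

$$\|y_{i+1}\|_p^p\le\Pr[W_{i+1}y_i>\chi C]\le\left(\frac{\lambda\|y_i\|_p}{\chi}\right)^q\le\frac12(\theta r_i)^q.$$

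Thus $r_{i+1}\le(\theta r_i)^{q/p}$, and $r_{K-1}\le\theta^{(q/p)^{K-2}}$. For $q=\infty$ we have $\|W_2y_1\|_\infty\le\theta\chi C$, so all later hidden layers are inactive and $r_{K-1}=0$.

Since $|s-t|^p\le s^p+t^p$ for $s,t\ge0$, we get $\Phi(1)-\Phi(-1)\le Cr_{K-1}$. The loss at this point is at least

$$\tfrac14\big(C-\Phi(1)+\Phi(-1)\big)^2\ge\tfrac14C^2(1-r_{K-1})^2.$$

*Part 2.* Write $W_1=Cu$, $W_2=CT$ and $a=Cg$. Let the subscripts $\pm$ denote positive and negative parts. Dropping the biases and replacing $\sigma$ by ReLU gives

$$\Phi_\Theta(\pm C)=C^4\langle g,(Tu_\pm)_+\rangle+O(C^3)$$

on $\Omega_{C,\lambda}$, with a constant depending only on $\sigma$. Let $\Theta^\pm$ have $u=g=\pm1$, $T=\mathbb E$ and zero biases. Then $f(\Theta^\pm)=-\frac12C^4+O(C^3)$.

Every path between them has a point with $\|u_+\|_p=\|u_-\|_p\le2^{-1/p}$. There, by Hölder's inequality,

$$\langle g,(Tu_+)_+\rangle-\langle g,(Tu_-)_+\rangle\le\lambda2^{-1/p}\big(\|g_+\|_{q^*}+\|g_-\|_{q^*}\big)\le\frac{\lambda}{\lambda_\star}\|g\|_{q^*}.$$

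Since $\|g\|_{q^*}\le\|g\|_{p^*}\le1$, the claim follows. $\square$

> **Message:** For $p<q$ and each depth $K\ge3$, barriers vanish at large width for all data and activations if and only if the hidden matrices are allowed a factor $\lambda\ge2^{1/p-1/q}$.

## 3 Consequences for MOGA

Full-batch steepest descent in the block norm, with decoupled weight decay, is the iteration

$$\Theta^{t+1}=(1-\eta_t)\Theta^t+\eta_tCD^t,\qquad D^t\in\mathop{\arg\min}_{\|D\|_{\rm block}\le1}\nabla f(\Theta^t)[D],\qquad 0\le\eta_t\le1. \tag{11}$$

For $p=1$ or $q=\infty$, its hidden-layer updates are those of MOGA [1] without momentum. The next result shows that both its traps and the step sizes that respect them can be independent of the width.

**Corollary 1.** *Let $q\ge2p$ and $K\ge3$, and let Assumption 2 hold. There are a data set with squared loss and a number $\rho>0$ such that, at every width, some $\Theta^\circ\in\Omega_C$ has the following property. If $\Theta^0\in\Omega_C$, $\|\Theta^0-\Theta^\circ\|_{\rm block}\le\rho$ and $\sum_t\eta_t^2\le\rho$, then the iterates (11) satisfy $f(\Theta^t)\ge\min_{\Omega_C}f+\rho$ for all $t$.*

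**Proof of Corollary 1.** Apply Theorem 1 with $\varepsilon=\frac14$ to the piecewise linear $F$ with $F(-1)=1$, $F(0)=2$ and $F(1)=0$. Put $\Theta^\circ=\iota(-1)$, so that $\tilde f(\Theta^\circ)\le\frac54$.

We use the induction in the proofs of [1, Theorems 1 and 2]. Along directions of block norm one, the first derivatives of each $z_i$ are $O(1)$ in $\|\cdot\|_q$. So are the second derivatives, because $\|uv\|_p\le\|u\|_q\|v\|_q$ when $q\ge2p$. Hence $\tilde f$ and $\pi$ are Lipschitz and $\tilde f$ is $L$-smooth on $\Omega_C$, uniformly in $w$.

The iterates stay in $\Omega_C$, and $\nabla f(\Theta^t)[CD^t-\Theta^t]\le0$. Along the polygon through them we therefore have $\tilde f\le\tilde f(\Theta^0)+2LC^2\sum_t\eta_t^2$. For small $\rho$ this is below $\frac74$, and $\pi(\Theta^0)<0$. By (1), the polygon never meets $\{\pi=0\}$. Thus $\tilde f(\Theta^t)\ge\frac34$ for all $t$, whereas $\tilde f(\iota(1))\le\frac14$. $\square$

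## 4 Discussion

### 4.1 Related Work

**Optimizer-induced constraints.** The norms, the set $\Omega_C$ and the width-independent derivative bounds are due to [1]. The closest work on landscapes is by Zhang, Kim, Zhang, Jiang and Pilanci [2]. They prove that the interpolating two-layer ReLU networks satisfying the AdamW or Muon constraint form a connected set at large width. They also give a disconnected example of width two, and leave deep networks open. Their radius is unnormalized and fixed as the width grows. Our results treat all depths under the scaling of [1], where the answer changes between one and two hidden layers.

**Connectivity of wide networks.** Connected sublevel sets, or the absence of spurious valleys, are known for wide unconstrained networks [3, 5] and for regularized two-layer networks [4, 6]. Lederer [7] treats deep networks under other constraints. Passing through networks that use half of the neurons is an idea of Kuditipudi et al. [8], who assume dropout-stable endpoints. Shevchenko and Mondelli [9] establish such stability in a mean-field regime. Theorem 2 builds on this idea. It adds arbitrary endpoints and a schedule that attains the optimal norm.

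**Bad landscapes.** A single neuron can have exponentially many local minima [10]. Wide networks with smooth activations can have suboptimal local minima [11], although a local minimum need not be surrounded by a barrier. Czarnecki et al. [12] show that every low-dimensional pattern appears on some section of the loss surface of a large network. A valley in a section may be escaped in another direction. The second inequality in (1) rules this out.

**Hypercontractivity.** Lemma 4 is an approximate form of the classical second-order condition for hypercontractivity [13, 14]. The Markov step in Theorem 3 is the usual passage from hypercontractivity to small-set expansion [15].

### 4.2 What Does This Mean for the Choice of $p$ and $q$?

| Optimizer | $(p,q)$ | Smoothness bound of [1] | $\lambda_\star$ |
|---|---|---|---|
| AdamW / SignSGD | $(1,\infty)$ | $O(1)$ | $2$ |
| Column normalization | $(1,q)$, $q\ge2$ | $O(1)$ | $2^{1-1/q}$ |
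| Row normalization | $(p,\infty)$ | $O(1)$ | $2^{1/p}$ |
| Muon | $(2,2)$ | $O(\sqrt w)$ | $1$ |

For finite $p$, the condition $q\ge2p$ for width-independent smoothness forces $\lambda_\star\ge2^{1/(2p)}>1$. Column normalization with $q\ge2$ needs a factor of at least $\sqrt2$. For row normalization the factor tends to $1$ as $p$ grows. This supports the preference for row normalization in [1] on different grounds.

All our lower bounds concern the worst case. Theorem 1 uses large labels, and its barriers may be a small fraction of the total loss. The barrier in the first part of Theorem 3 is large and occurs on realizable data, but it uses a steep activation. We do not know whether Theorem 1 extends to $q<2$, or whether $\lambda_\star$ remains sharp for GELU when $K>3$.

## 5 Conclusion

The gap between $p$ and $q$ gives mean-normalized geometry its width-independent smoothness. The same gap makes extremal weight matrices hypercontractive, and this lets finitely many examples impose an arbitrary landscape on networks of every width. Connecting the resulting valleys requires a larger bound on the hidden matrices, and the exact worst-case factor is $2^{1/p-1/q}$.

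## References

1. R. Xu, J. Li, Y. Lu. On the width scaling of neural optimizers under matrix operator norms I: Row/column normalization and hyperparameter transfer. arXiv:2603.09952, 2026.
2. F. Zhang, S. Kim, E. Zhang, Y. Jiang, M. Pilanci. Optimizer-induced mode connectivity: From AdamW to Muon. arXiv:2605.09991, 2026.
3. Q. Nguyen. On connected sublevel sets in deep learning. ICML, 2019.
4. C. D. Freeman, J. Bruna. Topology and geometry of half-rectified network optimization. ICLR, 2017.
5. L. Venturi, A. S. Bandeira, J. Bruna. Spurious valleys in one-hidden-layer neural network optimization landscapes. JMLR, 2019.
6. S. Kim, A. Mishkin, M. Pilanci. Exploring the loss landscape of regularized neural networks via convex duality. arXiv:2411.07729, 2024.
7. J. Lederer. Optimization landscapes of wide deep neural networks are benign. arXiv:2010.00885, 2020.
8. R. Kuditipudi et al. Explaining landscape connectivity of low-cost solutions for multilayer nets. NeurIPS, 2019.
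9. A. Shevchenko, M. Mondelli. Landscape connectivity and dropout stability of SGD solutions for over-parameterized neural networks. ICML, 2020.
10. P. Auer, M. Herbster, M. K. Warmuth. Exponentially many local minima for single neurons. NIPS 8, 1996.
11. T. Ding, D. Li, R. Sun. Suboptimal local minima exist for wide neural networks with smooth activations. Math. Oper. Res., 2022.
12. W. M. Czarnecki, S. Osindero, R. Pascanu, M. Jaderberg. A deep neural network's loss surface contains every low-dimensional pattern. arXiv:1912.07559, 2019.
13. E. Nelson. The free Markoff field. J. Funct. Anal., 1973.
14. R. Ahlswede, P. Gács. Spreading of sets in product spaces and hypercontraction of the Markov operator. Ann. Probab., 1976.
15. R. O'Donnell. *Analysis of Boolean Functions.* Cambridge University Press, 2014.
16. M. Leshno, V. Ya. Lin, A. Pinkus, S. Schocken. Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. Neural Networks, 1993.
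17. S. Xie, Z. Li. Implicit bias of AdamW: $\ell_\infty$-norm constrained optimization. ICML, 2024.
18. L. Chen, J. Li, Q. Liu. Muon optimizes under spectral norm constraints. arXiv:2506.15054, 2025.
19. T. Pethick et al. Training deep learning models with norm-constrained LMOs. ICML, 2025.

## Appendix A: Auxiliary Lemmas

**Lemma 1.** *If $\|\Theta\|_{\rm block}\lesssim1$ and $|x|_1\le C$, then $\|z_i(x)\|_q\lesssim1$ for all $i$. For any vector $v$, any $R>0$ and $1\le r<s<\infty$,*

$$\|v\mathbf 1\{|v|>R\}\|_r^r\le R^{r-s}\|v\|_s^s.$$

*In particular, a sequence that is bounded in $\|\cdot\|_s$ and tends to zero in probability tends to zero in $\|\cdot\|_r$.*

**Proof.** We have $\|z_1\|_q\lesssim1$ and $\|z_{i+1}\|_q\lesssim\|z_i\|_p+1\le\|z_i\|_q+1$, as in [1]. The tail bound follows from $|v|^r\le R^{r-s}|v|^s$ on $\{|v|>R\}$. $\square$

**Lemma 2.** *If $\Theta$ and $\Theta'$ have block norm $O(1)$ and are $\eta$-close, then every $\Theta^t=(1-t)\Theta+t\Theta'$ with $0\le t\le1$ is $O(\eta)$-close to both.*

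**Proof.** Use induction on $i$ in the identity

$$z_i^t-z_i=(1-t)W_i(y_{i-1}^t-y_{i-1})+tW_i'(y_{i-1}^t-y_{i-1}')+t(z_i'-z_i).\qquad\square$$

**Lemma 3.** *Let $1<r<\infty$. If a sequence of vectors, of arbitrary lengths, satisfies $\|v\|_r\le1$ and $\mathbb Ev\to1$, then $\|v-1\|_r\to0$.*

**Proof.** We have $\|(v+1)/2\|_r\ge(\mathbb Ev+1)/2\to1$. By Clarkson's inequalities, $L^r$ is uniformly convex with a modulus that depends only on $r$. $\square$

**Lemma 4.** *Let $1<\bar p<\bar q<\infty$ and $\bar q\ge2$. For all $V,\eta>0$ there is $\xi>0$ with the following property. If $T1=1$, $\mathbb ET=\mathbb E$ and $\|T\|_{\bar p\to\bar q}\le1+\xi$, then every $h$ with $\mathbb Eh=0$ and $\|h\|_\infty\le V$ satisfies*

$$\|Th\|_2^2\le\frac{\bar p-1}{\bar q-1}\|h\|_2^2+\eta.$$

**Proof.** Put $t=\xi^{1/3}$ and let $\xi\to0$. Constants here may depend on $V$. Taylor expansion gives

$$\|1+tTh\|_{\bar q}^{\bar q}\le(1+\xi)^{\bar q}\|1+th\|_{\bar p}^{\bar q}=1+\tfrac12\bar q(\bar p-1)t^2\|h\|_2^2+O(t^3).$$

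For all real $v$,

$$|1+v|^{\bar q}\ge1+\bar qv+\tfrac12\bar q(\bar q-1)v^2-c_{\bar q}|v|^{\min\{3,\bar q\}},$$

where $c_2=0$. For $\bar q>2$ this follows from Taylor's theorem when $|v|\le\frac12$, and by enlarging $c_{\bar q}$ otherwise. Since $\mathbb ETh=0$ and $\|Th\|_{\bar q}\le2V$, we obtain

$$\|1+tTh\|_{\bar q}^{\bar q}\ge1+\tfrac12\bar q(\bar q-1)t^2\|Th\|_2^2-o(t^2),$$

uniformly in $T$, $h$ and the width. Comparing the two bounds proves the claim. $\square$

**Lemma 5.** *Under Assumption 2, the functions $\kappa_i=(\log(\sigma'\circ\zeta_i))'$, $1\le i<K$, are linearly independent on $(C/2,3C/2)$.*

**Proof.** Suppose that $\sum_{i\ge i_0}g_i\kappa_i=0$ with $g_{i_0}\ne0$. Integrate and substitute $v=\zeta_{i_0}(s)$. Then

$$\sum_{i\ge i_0}g_i\log\sigma'\big(\psi^{\circ(i-i_0)}(v)\big)$$

is constant on an interval of positive numbers. Let $(v_0,\infty)$ be the largest open interval containing $[0,\infty)$ on which $\sigma'>0$. Since $\psi\ge0$, the sum is analytic on $(v_0,\infty)$, and hence constant there.

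There is a sequence of negative numbers $v\downarrow v_0$ with $\sigma'(v)\to0$. This follows from continuity if $v_0$ is finite, and from $\sigma\ge-1$ otherwise. Along this sequence $\psi(v)\in[0,C]$, so the terms with $i>i_0$ stay bounded. The term with $i=i_0$ diverges, a contradiction. $\square$
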